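\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OGK}{\hat\Sigma^{\mathrm{OGK}}}
\newcommand{\GK}{\hat\Sigma^{\mathrm{GK}}}

\title{High dimensional inconsistency of the one-step OGK estimator and of the robust PC-DAG estimator based on it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\"utimann and B\"uhlmann proved high-dimensional consistency of the PC-DAG estimator of a concentration matrix. They also proposed a robust version which starts from the orthogonalized Gnanadesikan--Kettenring (OGK) estimator. We show that their theorem does not extend to this version, even for Gaussian data without outliers and a known DAG of degree one. We treat the one-step OGK estimator (one orthogonalization, no reweighting) for a class of scales containing the MAD, $Q_n$ and the $\tau$-scale. Suppose that $p/n\to\infty$, $\log p=o(n)$ and the correlation matrix has bounded spectral norm. Outside a vanishing fraction of the variables, the standardized estimate is then uniformly close to $h(\rho_{jk})$, where $\rho_{jk}$ is the true correlation and the random function $h$ stays away from the identity. For the MAD, $h(\rho)\le h(1)(2\rho+\rho^3)/3$ on $[0,1]$. The distortion is absent if $p/n\to0$. Omitting the orthogonalization restores consistency for well-conditioned and sufficiently sparse models with detectable partial correlations.
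\end{abstract}

\section{Introduction}

When the number of variables $p$ exceeds the sample size $n$, robust covariance matrices are often assembled from bivariate estimates, such as those of Gnanadesikan and Kettenring (GK) \cite{GK72,MG01}. The resulting matrix need not be positive semi-definite. The OGK estimator of Maronna and Zamar \cite{MZ02} is a standard remedy. It keeps the eigenvectors of the GK matrix and replaces each eigenvalue by a robust variance of the projected data. It serves as an input to graphical modelling \cite{RB09,TMW16} and as a benchmark in high dimensions \cite{BRVV20,LT18}.

The PC-DAG estimator of R\"utimann and B\"uhlmann \cite{RB09} selects a directed acyclic graph (DAG) by the PC-algorithm \cite{SGS00} and then fits a Gaussian model to it. Both steps use only an initial covariance estimate. If this is the sample covariance, the fitted concentration matrix is entrywise consistent for sparse models with $p=O(n^a)$, for any $a$ \cite[Th.~4.1]{RB09}. Section 6 of that paper proposes the OGK estimator as the initial estimate and supports this choice by simulation. We ask whether the theorem carries over.

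Two kinds of difficulty with robust plug-in methods have been described. First, the OGK estimator breaks down under cellwise contamination, because a projection mixes all cells of an observation \cite{TMW16}; see also the simulations in \cite{LT18}. This has led to other pairwise procedures \cite{OC15,LT18}, with high-dimensional error bounds in \cite{LT18}. Second, a robust scatter matrix need not reflect independence for non-elliptical distributions \cite{NT15}. Both concern departures from the Gaussian model. We are not aware of an earlier result on entrywise consistency of the OGK estimator at the Gaussian model when $p\gg n$.

We show that the one-step OGK estimator fails there. The GK matrix is entrywise consistent, but the orthogonalization introduces an error of constant order. Under the conditions in the abstract, this happens for every correlation matrix with a positive fraction of variables in disjoint, moderately correlated pairs. For example, with the MAD and pairs of correlation $1/2$, either the estimated variances are wrong or almost all these correlations are estimated as less than $3/8$. The robust PC-DAG estimator inherits the error.

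The reason is as follows. For $p\gg n$, the leading eigenspaces of the GK matrix are approximately spanned by bounded nonlinear transforms of the observations. The OGK estimator is essentially a positive semi-definite matrix built from these eigenspaces. Hence it reproduces covariances of transformed variables, and a nonlinear transformation reduces a Gaussian correlation. The last fact is classical \cite{Lan57}. We also borrow the approximation of a kernel matrix through the eigenfunctions of an integral operator \cite{KG00}, and the linearization of a matrix of pairwise statistics, used for Kendall's tau in \cite{BLR17}. Individual eigenvectors are hard to analyze because the eigenvalues form clusters of size proportional to $n$. We avoid them by a concentration bound which is uniform over all bases and all bounded weights within the clusters.

Section \ref{sec:est} defines the estimators, and Section \ref{sec:dist} describes the possible distortions. The inconsistency results are in Section \ref{sec:inc}. Section \ref{sec:alt} treats $p=o(n)$ and two alternatives to orthogonalization. The longer proofs are collected in the Appendix.

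\section{Robust scale and covariance estimators}\label{sec:est}

The data form an $n\times p$ matrix $X$ with i.i.d.\ $\mathcal N_p(0,\Sigma)$ rows and with columns $X_1,\dots,X_p$. The matrix $\Sigma$ is positive definite, with variances $\sigma_j^2$ and correlation matrix $R=(\rho_{jk})$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $|\cdot|_{\max}$ for the spectral, Frobenius, nuclear and entrywise maximum norm of a matrix. The variable $Z$ is standard normal with distribution function $\Phi$ and density $\varphi$, and $(Z,Z_\rho)$ is a standard bivariate normal pair with correlation $\rho$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Scale estimators}

Let $F_x$ be the empirical distribution function of $x\in\R^n$. Throughout, $s(x)\ge0$ is a scale estimator with the following properties, for constants $K,\eta>0$.

\begin{itemize}
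\item[(S1)] $s(ax)=|a|s(x)$ for $a\in\R$, and $s(x)^2\le K^2n^{-1}\sum_tx_t^2$.
\item[(S2)] $|s(x)-1|\le K\|F_x-\Phi\|_\infty$ whenever $\|F_x-\Phi\|_\infty\le\eta$.
\item[(S3)] There is an even function $\chi$ of bounded variation, with $\E\chi(Z)=0$ and $\chi-\chi(\infty)\in L^1(\R)$, such that
\[
s(x)^2=1+\frac1n\sum_{t=1}^n\chi(x_t)+o_P(n^{-1/2})
\]
for every sequence of random vectors $x\in\R^n$ for which $\sqrt n(F_x-\Phi)$ converges weakly, in the supremum norm, to a process with continuous paths.
\end{itemize}

Condition (S3) is the usual delta-method expansion, with influence function $\chi/2$. Appendix \ref{app:scales} verifies (S1)--(S3) for the median absolute deviation (MAD), for $Q_n$ \cite{RC93} and for the $\tau$-scale of \cite{MZ02}, each normalized to be consistent at $\Phi$.

\subsection{The GK and OGK estimators}

Put $D=\operatorname{diag}(s(X_1),\dots,s(X_p))$ and $Y=XD^{-1}$. The GK estimator is $\GK=DUD$, where
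\[
U_{jk}=\tfrac14\{s(Y_j+Y_k)^2-s(Y_j-Y_k)^2\}.
\]
Note that $U_{jj}=1$. Let $e_1,\dots,e_p$ be any orthonormal eigenbasis of $U$. The OGK estimator is
\begin{equation}\label{ogk}
\OGK=D\hat RD,\qquad \hat R=\sum_{l=1}^p\gamma_le_le_l^T,\qquad \gamma_l=s(Ye_l)^2.
\end{equation}
This is the basic, one-step estimator of \cite{MZ02}. That paper also discusses iterating the construction and adding a reweighting step. Our results do not cover those variants.

\subsection{The robust PC-DAG estimator}

Given an initial estimate $\hat\Sigma$ and a DAG $G$, compute from $\hat\Sigma$ the regression of each variable $k$ on its parents. Let $\hat v_k$ be the residual variance. Let $\hat a_k\in\R^p$ have entry $1$ at $k$, the negated regression coefficients at the parents, and zeros elsewhere. The fitted concentration matrix is
\begin{equation}\label{fit}
\hat\Omega_G=\sum_{k=1}^p\hat v_k^{-1}\hat a_k\hat a_k^T.
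\end{equation}
If it is undefined, we count its error as infinite.

The PC-DAG estimator takes $G$ from the PC-algorithm. This algorithm starts with the complete graph and examines conditioning sets $S$ of increasing size, beginning with $S=\emptyset$. It deletes the edge $j-k$ when the partial correlation computed from $\hat\Sigma$ satisfies
\[
\sqrt{n-|S|-3}\,|\operatorname{artanh}\hat\rho_{jk|S}|\le\Phi^{-1}(1-\alpha/2).
\]

Assumptions (A)--(F) of \cite{RB09} require a Gaussian distribution faithful to a DAG, bounded variances, $p=O(n^a)$, and degree $O(n^{1/2-b})$ for some $b>0$. They also bound certain conditional variances from below and keep the partial correlations away from $\pm1$. Finally, the non-zero partial correlations must be at least $c_n$ in absolute value, where $c_n$ may decay at a limited polynomial rate. For the sample covariance and the level
\begin{equation}\label{level}
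\alpha_n=2\{1-\Phi(\sqrt n\,c_n/2)\},
\end{equation}
Theorem 4.1 of \cite{RB09} gives $|\hat\Omega_{\hat G}-\Sigma^{-1}|_{\max}\to0$ in probability. The robust PC-DAG estimator uses $\hat\Sigma=\OGK$ in both steps.

\section{Distortion functions}\label{sec:dist}

Let $L^2_o$ be the space of odd functions with $\E f(Z)^2<\infty$, with inner product $\langle f,g\rangle=\E f(Z)g(Z)$. It contains $\iota(x)=x$. Define
\[
\psi(x,y)=\frac12\Big\{\chi\Big(\frac{x+y}{\sqrt2}\Big)-\chi\Big(\frac{x-y}{\sqrt2}\Big)\Big\},
\qquad (\Psi f)(x)=\E\,\psi(x,Z)f(Z).
\]
The kernel is bounded, symmetric and odd in each argument. Thus $\Psi$ is a self-adjoint Hilbert--Schmidt operator on $L^2_o$. Let $\lambda_1,\lambda_2,\dots$ be its distinct non-zero eigenvalues, and let $\mathcal E_a$ be the eigenspace of $\lambda_a$, of dimension $d_a<\infty$. Denote by $w_a$ the squared norm of the projection of $\iota$ on $\mathcal E_a$, and put
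\[
w=\max_aw_a,\qquad b(\rho)=w\rho+(1-w)\rho^3.
\]
These quantities depend only on the scale estimator.

\begin{defi}[Distortion functions]\label{def:H}
The class $\mathcal H$ consists of the functions on $[-1,1]$ of the form
\[
h(\rho)=\sum_a\sum_{i=1}^{d_a}\E\,g_{ai}(Z)g_{ai}(Z_\rho),
\qquad g_{ai}\in\mathcal E_a,\quad \sum_{i=1}^{d_a}\E\,g_{ai}(Z)^2\le K^2w_a.
\]
\end{defi}

\begin{lemma}\label{lem:op}
Under (S1)--(S3) the following holds.
\begin{itemize}
\item[(i)] $\Psi$ is injective, and its eigenfunctions are bounded and Lipschitz. Moreover, $\sum_aw_a=1$, $w<1$, and the largest eigenvalue satisfies $\lambda_{\max}>1$.
\item[(ii)] Every $h\in\mathcal H$ is an odd power series with non-negative coefficients, and $h(1)\le K^2$. For $0\le\rho\le1$,
\begin{equation}\label{atten}
0\le h(\rho)\le h(1)\,b(\rho).
\end{equation}
If $h\ne0$, then $h(1)h(\rho\rho')>h(\rho)h(\rho')$ for all $\rho,\rho'\in(0,1)$.
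\item[(iii)] For the MAD, $w<2/3$ and $\lambda_{\max}>1.46$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:op}. Since $b(\rho)<\rho$ on $(0,1)$, a non-zero $h\in\mathcal H$ attenuates correlations. It also destroys conditional independence. In a chain $1\to2\to3$ with edge correlations $\rho,\rho'\in(0,1)$ we have $\rho_{13|2}=0$. By (ii), the corresponding partial correlation of the matrix $(h(\rho_{jk}))$ is strictly positive.

\section{Inconsistency}\label{sec:inc}

We let $p=p_n$ and $\Sigma=\Sigma_n$ depend on $n$. In addition to (S1)--(S3) we assume:
\begin{itemize}
\item[(I)] $\|R\|\le\Lambda$ for a constant $\Lambda<\infty$.
\item[(II)] $p/n\to\infty$ and $\log p=o(n)$.
\end{itemize}
Assumption (I) excludes strong common factors, but needs no zeros in $\Sigma$ or $\Sigma^{-1}$. Assumption (II) covers $p\asymp n^a$ for every $a>1$. In this range, the sample correlation matrix and $U$ are both entrywise consistent.

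Let $\mathcal B$ be the set of $p\times p$ matrices with entries in $\{0,1,-1\}$ and at most one non-zero entry in each row and column. The main step is the next lemma, which is proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:main}
Assume (S1)--(S3), (I) and (II), and let $\epsilon>0$. With high probability there is an $h\in\mathcal H$ such that
\[
\max_{B\in\mathcal B}\ \frac1p\sum_{j,k}B_{jk}\{\hat R_{jk}-h(\rho_{jk})\}\le\epsilon.
\]
\end{lemma}

It yields our description of the OGK estimator.

\begin{thm}\label{thm:main}
Assume (S1)--(S3), (I) and (II), and let $\epsilon>0$. With high probability there are a function $h\in\mathcal H$ and a set $V\subseteq\{1,\dots,p\}$ with $|V|\ge(1-\epsilon)p$, both depending on the data, such that the estimator in (\ref{ogk}) satisfies
\begin{equation}\label{approx}
\max_{j,k\in V}\Big|\frac{\OGK_{jk}}{\sigma_j\sigma_k}-h(\rho_{jk})\Big|\le\epsilon.
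\end{equation}
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:main} with $\epsilon^2/4$. Call $\{j,k\}$ bad if $|\hat R_{jk}-h(\rho_{jk})|>\epsilon/2$, where $j=k$ is allowed. Take a maximal family of disjoint bad sets. Placing the sign of the error at one position $(j,k)$ for each member defines a matrix in $\mathcal B$. Hence the family has at most $\epsilon p/2$ members. The complement $V$ of their union contains no bad set. Finally, $|h|\le K^2$, and $\max_j|s(X_j)/\sigma_j-1|\to0$ in probability by Lemma \ref{lem:lin}.
\end{proof}

\begin{cor}\label{cor:ogk}
Assume in addition that there are at least $\kappa p$ disjoint pairs $\{j,k\}$ with $|\rho_{jk}|\in J$, for a fixed $\kappa>0$ and a fixed compact set $J\subset(0,1)$. Then, for every $\delta<\min_{\rho\in J}\{\rho-b(\rho)\}/\{1+b(\rho)\}$, with high probability
\[
\max_{j,k}\frac{|\OGK_{jk}-\Sigma_{jk}|}{\sigma_j\sigma_k}\ge\delta.
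\]
The minimum over $J$ is positive. For the MAD and $J=\{1/2\}$, one can take $\delta=1/11$.
\end{cor}

\begin{proof}
Let $e$ be the maximal standardized error. For $\epsilon<\kappa$, one of the pairs lies in $V$. Write $\rho$ for its absolute correlation. Then $h(1)\le1+e+\epsilon$, and (\ref{atten}) gives $\rho\le(1+e+\epsilon)b(\rho)+e+\epsilon$. Solve for $e$ and take $\epsilon$ small. For the MAD, $b(1/2)<3/8$.
\end{proof}

We turn to the robust PC-DAG estimator. Fix $\rho\in(0,1)$, let $p$ be even, and consider
\begin{equation}\label{pairs}
\Sigma=I_{p/2}\otimes\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\end{equation}
This distribution is faithful to a DAG consisting of $p/2$ disjoint edges. Every partial correlation is $0$ or $\rho$, and every conditional variance is at least $1-\rho^2$. For $p=O(n^a)$, assumptions (A)--(F) of \cite{RB09} therefore hold with $c_n=\rho$, and the non-robust PC-DAG estimator is consistent.

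\begin{thm}\label{thm:pcdag}
Assume (S1)--(S3), (II) and model (\ref{pairs}). Let $\hat G$ be either
\begin{itemize}
\item[(a)] any DAG, possibly data-dependent, with degree at most a fixed $q$, for example the true DAG; or
\item[(b)] any DAG on the skeleton which the PC-algorithm computes from $\OGK$ at level (\ref{level}), with a constant $c_n=c>0$.
\end{itemize}
Let $\hat\Omega_{\hat G}$ be the fit (\ref{fit}) computed from the estimator in (\ref{ogk}). There is a $\delta>0$, depending only on $\rho$ and the scale estimator, such that
\[
\PR\big[\,|\hat\Omega_{\hat G}-\Sigma^{-1}|_{\max}>\delta\,\big]\to1.
\]
\end{thm}

\begin{proof}
For a symmetric $2\times2$ matrix $W$ with positive diagonal, put $\pi(W)=-W_{12}/\sqrt{W_{11}W_{22}}$. Each diagonal block of $\Sigma^{-1}$ has $\pi=\rho$. Choose $\delta\in(0,1)$ such that $\pi(W)>\{\rho+b(\rho)\}/2$ whenever $W$ is entrywise within $\delta$ of this block. We work on the event of Theorem \ref{thm:main}, for a sufficiently small fixed $\epsilon$, and suppose that $|\hat\Omega_{\hat G}-\Sigma^{-1}|_{\max}\le\delta$.

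By (\ref{fit}), $(\hat\Omega_{\hat G})_{kk}\ge1/\hat v_k\ge1/\OGK_{kk}$. Hence $\OGK_{kk}\ge v_0$ for all $k$, where $1/v_0=1+(1-\rho^2)^{-1}$. It follows that $h(1)\ge v_0/2$. The matrix $H=(h(\rho_{jk}))$ is block diagonal, with eigenvalues in $[(1-\rho)v_0/2,\,2K^2]$.

In case (a), each vertex outside $V$ is within distance two in $\hat G$ of at most $1+q+q^2$ pairs. For small $\epsilon$, some pair therefore has all vertices within distance two in $V$. Its block $W$ of $\hat\Omega_{\hat G}$ is determined by at most $2(q+1)$ regressions, each involving at most $q+1$ variables, all in $V$. Replacing $\OGK$ by $H$ in these regressions changes $W$ by $O(\epsilon)$. Under $H$, only the partner of the response can have a non-zero coefficient. The resulting block is the inverse of a block of $H$ if the pair is adjacent in $\hat G$, and is $h(1)^{-1}I_2$ otherwise. Thus
\[
\pi(W)\le h(\rho)/h(1)+O(\epsilon)\le b(\rho)+O(\epsilon),
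\]
which contradicts the choice of $\delta$.

In case (b), the tests with $S=\emptyset$ delete every edge whose estimated correlation is at most $t=\tanh(c/2)$ in absolute value. Call a pair good if it lies in $V$. Estimated correlations between different good pairs are at most $\epsilon/v_0$ in absolute value, so these pairs are not joined by edges.

Next, no vertex outside the good pairs is adjacent to $\nu=\lceil2/t^2\rceil$ of them. To see this, represent the estimated correlations as inner products of unit vectors, which is possible because $\OGK$ is positive semi-definite. Pick one neighbor from each of the $\nu$ pairs and add their vectors with suitable signs. The Cauchy--Schwarz inequality gives $\nu^2t^2\le\nu+\nu^2\epsilon/v_0$, which is false for small $\epsilon$. At most $2\epsilon p$ vertices lie outside the good pairs. For small $\epsilon$, some good pair thus has no edge to any other vertex, and the argument of case (a) applies to it.
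\end{proof}

The robustified Glasso of \cite[Sec.~6]{RB09} is affected as well. By the optimality conditions, its fitted covariance matrix differs entrywise from $\OGK$ by at most the penalty parameter. If this parameter tends to zero, Corollary \ref{cor:ogk} shows that the fitted covariance is inconsistent in model (\ref{pairs}) under (II).

\section{Lower dimensions and alternative estimators}\label{sec:alt}

The three results of this section are proved in Appendix \ref{app:alt}. The first shows that the transition to a distorted estimate takes place at $p\asymp n$.

\begin{prop}\label{prop:low}
Assume (S1)--(S3), (I) and $p/n\to0$. Then $\|\hat R-R\|_F^2=o_P(p)$. In particular, for every $\epsilon>0$, with high probability (\ref{approx}) holds with $h(\rho)=\rho$ and some $V$ of size at least $(1-\epsilon)p$.
\end{prop}

Another common way to make $U$ positive semi-definite is to replace its negative eigenvalues by zero. Denote the result by $U_+$. In high dimensions this inflates the diagonal, by at least 46\% on average for the MAD.

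\begin{prop}\label{prop:clip}
Under (S1)--(S3), (I) and (II), we have $p^{-1}\tr U_+\ge\lambda_{\max}-o_P(1)$, where $\lambda_{\max}>1$.
\end{prop}

The PC-DAG method needs neither correction. It inverts only small submatrices, and (\ref{fit}) is positive definite as soon as all $\hat v_k$ are positive. Pairwise robust correlations were used in the PC-algorithm in \cite{KB08}. The following bound is a routine perturbation result of the type in \cite{LT18}. It shows that the failure in Theorem \ref{thm:pcdag} is due to the orthogonalization alone.

\begin{prop}\label{prop:gk}
Assume (S1)--(S3). Let the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. Let the distribution be faithful to a DAG of degree at most $q_n$, where $q_n\ge1$, and let all non-zero partial correlations be at least $c_n$ in absolute value. Allow a fraction $\eta_n$ of the entries in each column of $X$ to be replaced arbitrarily, and put $r_n=\eta_n+\sqrt{\log p/n}$. If $q_nr_n=o(c_n)$, then the PC-DAG estimator based on $\GK$ and level (\ref{level}) is positive definite with high probability, and
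\[
|\hat\Omega_{\hat G}-\Sigma^{-1}|_{\max}=O_P(q_n^2r_n).
\]
\end{prop}

\section{Summary and Discussion}

For Gaussian data under (I) and (II), the one-step OGK estimator estimates a nonlinear entrywise transform of the correlation matrix. This holds for every scale estimator satisfying (S1)--(S3), however efficient it is. As a consequence, the consistency theorem of \cite{RB09} does not extend to the corresponding robust estimator for any growth rate $p\asymp n^a$ with $a>1$. The proofs use the weights in (\ref{ogk}) only through the bound $0\le\gamma_l\le K^2\|Ye_l\|^2/n$. A different scale estimator in the second stage, even the standard deviation, therefore does not help. In the setting of Proposition \ref{prop:gk}, the GK matrix can be used directly.

Several questions remain open. We confine $h$ to the class $\mathcal H$ but do not identify it, and in particular we do not prove that $h(1)\to1$. We do not treat $p/n$ tending to a positive constant, which is the regime closest to the simulation with $n=50$ and $p=80$ in \cite{RB09}. The iterated and reweighted OGK estimators also need a separate analysis. Reweighting ends with a sample covariance of the retained observations and may behave quite differently.

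\section*{Appendix}
\appendix

Below, $C$ denotes constants which do not depend on $n$ or $p$. We use the following standard facts; see \cite{vdVW96,BLM13} for (T1) and (T2).
\begin{itemize}
\item[(T1)] For $n$ i.i.d.\ points in $\R^d$, the largest difference between the empirical and true probabilities of a half-space has mean at most $C\sqrt{d/n}$. It exceeds its mean by $t$ with probability at most $e^{-2nt^2}$. For fixed $d$, the empirical process indexed by half-spaces is asymptotically equicontinuous.
\item[(T2)] A function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\E\|\nabla f\|^2$. If $f$ is $\ell$-Lipschitz, then $\PR[|f-\E f|>t]\le2e^{-t^2/(2\ell^2)}$.
\item[(T3)] If $g$ has total variation $v(g)$, then $|\int g\,d(F-F')|\le v(g)\|F-F'\|_\infty$ for distribution functions $F,F'$.
\item[(T4)] By Pinsker's inequality, the laws of $n$ i.i.d.\ copies of $(Z,Z_\rho)$ and of $(Z,Z_0)$ are within $C\sqrt n|\rho|$ in total variation.
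\end{itemize}

\section{Proof of Lemma \ref{lem:op}}\label{app:op}

(i) Put $\chi_0=\chi-\chi(\infty)$. For odd $f$,
\begin{equation}\label{conv}
(\Psi f)(x)=\int\chi_0\Big(\frac{x+y}{\sqrt2}\Big)f(y)\varphi(y)\,dy.
\end{equation}
Apply (S3) to $z\sim\mathcal N_n(0,I)$ and to $z'=(1+n^{-1/2})z$. We have $\sqrt n(F_{z'}-F_z)(u)\to-u\varphi(u)$ uniformly in probability. By (S1), $\sqrt n\{s(z')^2-s(z)^2\}\to2$ in probability. Integration by parts then gives $\E(Z^2-1)\chi(Z)=2$. After a rotation of coordinates by $\pi/4$, this reads $\langle\iota,\Psi\iota\rangle=1$. In particular, $\chi_0$ is a non-zero element of $L^1(\R)$.

Up to reflection and scaling, (\ref{conv}) is a convolution of two integrable functions. The Fourier transform of $\chi_0$ is non-zero on some interval, and that of $f\varphi$ is entire. Hence $\Psi f=0$ implies $f=0$. The spaces $\mathcal E_a$ therefore span $L^2_o$, and $\sum_aw_a=1$.

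Since $\chi_0$ is bounded, so is every eigenfunction $f$. Then (\ref{conv}) gives
\[
|\Psi f(x)-\Psi f(x')|\le\|f\varphi\|_\infty\,v(\chi)\,|x-x'|,
\]
so $f$ is Lipschitz. The function $\iota$ is unbounded and hence not an eigenfunction. Thus at least two $w_a$ are positive, and $w<1$. Since $\sum_aw_a\lambda_a=1$ and the $\lambda_a$ are distinct, $\lambda_{\max}>1$.

(ii) Let $g\in\mathcal E_a$ have coefficients $g_m$ in the orthonormal Hermite basis. Only odd $m$ occur, and Mehler's formula gives $\E g(Z)g(Z_\rho)=\sum_mg_m^2\rho^m$. Furthermore, $g_1^2=\langle g,\iota\rangle^2\le w_a\langle g,g\rangle$. Summing over the functions in Definition \ref{def:H}, we obtain $h(\rho)=\sum_{m\text{ odd}}\omega_m\rho^m$ with $\omega_m\ge0$, $h(1)\le K^2$ and $\omega_1\le wh(1)$. For $\rho\in[0,1]$,
\[
h(\rho)\le\omega_1\rho+\{h(1)-\omega_1\}\rho^3\le h(1)b(\rho).
\]
A bounded non-zero odd function is not a polynomial. So if $h\neq0$, infinitely many $\omega_m$ are positive, and
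\[
h(1)h(\rho\rho')-h(\rho)h(\rho')=\sum_{m<m'}\omega_m\omega_{m'}(\rho^m-\rho^{m'})(\rho'^{\,m}-\rho'^{\,m'})>0.
\]

(iii) Put $\xi=\Phi^{-1}(3/4)\approx0.67449$ and $\beta=1/\{\xi\varphi(\xi)\}\approx4.6656$. By Appendix \ref{app:scales}, $\chi(z)=\beta(\frac12-1_{\{|z|\le\xi\}})$. From (\ref{conv}),
\[
\Psi\iota(x)=\beta\{\varphi(x-\sqrt2\xi)-\varphi(x+\sqrt2\xi)\}.
\]
Gaussian integration gives
\[
\sum_aw_a\lambda_a^2=\langle\Psi\iota,\Psi\iota\rangle=\frac{\beta^2}{\pi\sqrt3}\big(e^{-2\xi^2/3}-e^{-2\xi^2}\big)\in(1.34,1.35),
\]
and $\sum_ad_a\lambda_a^2=\E\psi(Z,Z_0)^2=\beta^2/8<2.73$. For $f(x)=xe^{-x^2/2}$ we have $\langle f,f\rangle=3^{-3/2}$ and, again by rotation,
\[
\langle f,\Psi f\rangle=2^{-3/2}\,\E\big[\chi(Z)(Z^2-\tfrac12)e^{-Z^2/2}\big]=2^{-3/2}e^{-\xi^2/2}.
\]
Hence $\lambda_{\max}\ge(3/2)^{3/2}e^{-\xi^2/2}>1.46$, and $\lambda_{\max}^2>2.13$. The weight of this eigenvalue is less than $1.35/2.13<2/3$. Any other eigenvalue has $\lambda_a^2<0.6$. So $1.34<0.6w_a+2.73(1-w_a)$, which gives $w_a<1.39/2.13<2/3$. \hfill$\Box$

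\section{Proof of Lemma \ref{lem:main}}\label{app:main}

By (S1), rescaling the variables does not change $Y$, $U$ or $\hat R$. We therefore take $\Sigma=R$. We first compare $U$ with the kernel matrix
\[
U^0_{jk}=\frac1n\sum_{t=1}^n\psi(X_{tj},X_{tk}).
\]

\begin{lemma}\label{lem:lin}
Assume (S1)--(S3), (I), $\Sigma=R$ and $\log p=o(n)$. Then $\|D-I\|$ and $|U-R|_{\max}$ are $O_P(\sqrt{\log p/n})$, and $\|U-R\|_F^2=O_P(p^2/n)$. If also $p/n\to\infty$, then $\|U-U^0\|_F^2=o_P(p^2/n)$.
\end{lemma}

\begin{proof}
For $j\ne k$, let $\Delta_{jk}$ be the supremum of $\|F_z-\Phi\|_\infty$ over all $z=aX_j+a'X_k$ with $a^2+a'^2+2aa'\rho_{jk}=1$. Its law does not depend on $\rho_{jk}$. By (T1), $\sqrt n\Delta_{jk}$ has uniformly sub-Gaussian tails, and $\max_{j\neq k}\Delta_{jk}=O_P(\sqrt{\log p/n})$. With high probability, all $\Delta_{jk}$ are thus at most $\eta_0=\min\{\eta,1/(2K)\}$.

Suppose that $\Delta_{jk}\le\eta_0$. By (S2), $s_j=s(X_j)$ and $s_k=s(X_k)$ are $1+O(\Delta_{jk})$ and lie in $[1/2,3/2]$. Write
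\[
Y_j\pm Y_k=\tau_\pm z_\pm,\qquad\tau_\pm^2=s_j^{-2}+s_k^{-2}\pm2\rho_{jk}/(s_js_k).
\]
The vectors $z_\pm$ are among those in the definition of $\Delta_{jk}$. Hence
\begin{equation}\label{Uerr}
U_{jk}=\tfrac14\{\tau_+^2s(z_+)^2-\tau_-^2s(z_-)^2\}=\rho_{jk}+O(\Delta_{jk}).
\end{equation}
This proves the first three claims. By (T3), $U^0_{jk}-\E U^0_{jk}=O(\Delta_{jk})$. By (T4) for one observation, $\E U^0_{jk}=O(|\rho_{jk}|)$. Therefore
\begin{equation}\label{dom}
W_{jk}:=n(U_{jk}-U^0_{jk})^21_{\{\Delta_{jk}\le\eta_0\}}\le C(n\Delta_{jk}^2+n\rho_{jk}^2).
\end{equation}

Consider a pair with $\rho_{jk}=0$. Then $\tau_+^2=\tau_-^2\to2$, and $z_\pm=X_j\cos\theta\pm X_k\sin\theta$ with $\theta\to\pi/4$, both in probability. By the equicontinuity in (T1), the empirical distribution functions of $z_\pm$ and $(X_j\pm X_k)/\sqrt2$ differ uniformly by $o_P(n^{-1/2})$. So (S3) applies to $z_\pm$, and (T3) gives
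\[
s(z_+)^2-s(z_-)^2=2U^0_{jk}+o_P(n^{-1/2}).
\]
As $U^0_{jk}=O_P(n^{-1/2})$, we obtain $\sqrt n(U_{jk}-U^0_{jk})\to0$ in probability.

Now let $p/n\to\infty$ and $\delta_n=(n/p)^{1/4}$. By (T4), the last convergence holds uniformly over the pairs with $|\rho_{jk}|\le\delta_n/\sqrt n$. For these pairs, (\ref{dom}) provides uniform integrability, so $\E W_{jk}\to0$ uniformly. Since $\sum_{j,k}\rho_{jk}^2\le\Lambda p$, there are at most $\Lambda pn/\delta_n^2=o(p^2)$ other pairs. By (\ref{dom}), they contribute $o(p^2)+O(np)=o(p^2)$ to $\sum_{j\ne k}\E W_{jk}$. Finally, the diagonal contributes $O(p)=o(p^2/n)$ to $\|U-U^0\|_F^2$. Markov's inequality completes the proof.
\end{proof}

For a function $f$, define the $n\times p$ matrix $T_f=p^{-1/2}(f(X_{tj}))_{t,j}$. We write $A\approx A'$ if $\|A-A'\|_F=o_P(\sqrt n)$. This relation is preserved under multiplication by matrices of spectral norm $O_P(1)$.

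\begin{lemma}\label{lem:feat}
Assume (I), (II) and $\Sigma=R$. For odd Lipschitz functions $f,g$, we have $\|T_f\|=O_P(1)$ and $T_fT_g^T\approx\langle f,g\rangle I_n$.
\end{lemma}

\begin{proof}
Write $X=X^0R^{1/2}$ with $X^0$ standard Gaussian. For unit vectors $u$ and $v$, the variable $\sqrt p\,u^TT_fv$ is a centered $C$-Lipschitz function of $X^0$. Apply (T2) and a union bound over $1/4$-nets of the two spheres, with at most $9^{n+p}$ pairs of points. This gives $\sqrt p\,\|T_f\|=O_P(\sqrt{n+p})$.

By (T2), the covariance matrix $C_f$ of $(f(X_{tj}))_{j\le p}$ has norm at most $C$, and likewise for $g$. An off-diagonal entry of $T_fT_g^T$ has second moment $p^{-2}\tr(C_fC_g)\le C/p$. A diagonal entry has mean $\langle f,g\rangle$ and, by (T2), variance at most $\Lambda p^{-1}\E\{(fg)'(Z)^2\}$. The expected squared Frobenius error is thus $O(n^2/p)=o(n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
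Put $\tilde U=(n/p)U$ and $\tilde R=(n/p)\hat R$. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of $\Psi$, listed eigenspace by eigenspace, with eigenvalues $\mu_i$. Write $T_i=T_{f_i}$. By Lemma \ref{lem:op}, the $f_i$ are bounded and Lipschitz.

\emph{Step 1: approximate eigenvectors.}
Let $M_m=\sum_{i\le m}\mu_iT_i^TT_i$, and put $\psi_m(x,y)=\psi(x,y)-\sum_{i\le m}\mu_if_i(x)f_i(y)$. Then
\[
\big((n/p)U^0-M_m\big)_{jk}=\frac1p\sum_t\psi_m(X_{tj},X_{tk}).
\]
The function $\psi_m$ is bounded. For independent standard normal arguments it has mean zero and second moment $\theta_m=\sum_{i>m}\mu_i^2$. By (T4) for one observation,
\[
\E\|(n/p)U^0-M_m\|_F^2\le\frac1{p^2}\sum_{j,k}\big\{n\theta_m+C_mn|\rho_{jk}|+C_mn^2\rho_{jk}^2\big\}=n\{\theta_m+o(1)\}.
\]
Here we used $\sum\rho_{jk}^2\le\Lambda p$ and $\sum|\rho_{jk}|\le p\sqrt{\Lambda p}$. Since $\theta_m\to0$, Lemma \ref{lem:lin} gives, for every $t>0$,
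\begin{equation}\label{trunc}
\lim_{m\to\infty}\limsup_{n\to\infty}\PR\big[\|\tilde U-M_m\|_F>t\sqrt n\big]=0.
\end{equation}
By Lemma \ref{lem:feat}, $M_mT_i^T\approx\mu_iT_i^T$ for each fixed $m\ge i$. Hence
\begin{equation}\label{eig}
\tilde UT_i^T\approx\mu_iT_i^T\qquad\text{for every fixed }i.
\end{equation}

\emph{Step 2: spectral projections.}
Choose disjoint closed intervals $J_a$ of positive length, centered at $\lambda_a$ and not containing zero. Let $P_a$ be the spectral projection of $\tilde U$ for $J_a$. Let $G_a$ be the $d_an\times p$ matrix obtained by stacking the $T_i$ with $f_i\in\mathcal E_a$, and put $\Pi_a=G_a^TG_a$. We claim that
\begin{equation}\label{proj}
P_a\approx\Pi_a,\qquad\operatorname{rank}P_a=d_an+o_P(n),\qquad\|P_a-\Pi_a\|_*=o_P(n).
\end{equation}

If $f_i\in\mathcal E_a$, then $\tilde U-\mu_iI$ has a uniformly bounded inverse on the range of $I-P_a$. So (\ref{eig}) gives $(I-P_a)T_i^T\approx0$, and therefore $P_a\Pi_a\approx\Pi_a$. In the same way, $P_aT_i^T\approx0$ if $f_i\notin\mathcal E_a$. For $f_i\in\mathcal E_a$, Lemma \ref{lem:feat} gives $T_i(I-\Pi_a)\approx0$. Thus, for each fixed $m$,
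\[
P_aM_m(I-\Pi_a)=\sum_{i\le m}\mu_i\,(P_aT_i^T)\,T_i(I-\Pi_a)\approx0.
\]
By (\ref{trunc}), $P_a\tilde U(I-\Pi_a)\approx0$. As $0\notin J_a$, this implies $P_a\approx P_a\Pi_a$, and the first claim in (\ref{proj}) follows.

The second follows from $\operatorname{rank}P_a=\|P_a\|_F^2$ and $\|\Pi_a\|_F^2=\|G_aG_a^T\|_F^2=d_an+o_P(n)$. The third follows from $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$.

\emph{Step 3: finitely many clusters suffice.}
Let $\tilde Y=p^{-1/2}Y=T_\iota D^{-1}$. By Lemmas \ref{lem:lin} and \ref{lem:feat}, $\tilde Y\approx T_\iota$, $\|\tilde Y\|=O_P(1)$ and $\|\tilde Y\|_F^2=n+o_P(n)$. Let $\iota_a$ be the projection of $\iota$ on $\mathcal E_a$. Then $\tilde YP_a\approx T_\iota\Pi_a\approx T_{\iota_a}$, so
\[
\|\tilde YP_a\|_F^2=nw_a+o_P(n).
\]
By (S1), the eigenvalue of $\tilde R$ on $e_l$ lies in $[0,K^2\|\tilde Ye_l\|^2]$. The range of each $P_a$ is spanned by a subset of the $e_l$. Consequently $\|\tilde R\|=O_P(1)$ and $\tr(\tilde RP_a)\le K^2nw_a+o_P(n)$.

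Since $\sum_aw_a=1$, we can fix $L$ with $K^2(1-\sum_{a\le L}w_a)\le\epsilon/2$. The matrix $\tilde R-\sum_{a\le L}P_a\tilde RP_a$ is positive semi-definite. Its trace is at most
\[
K^2\Big(\|\tilde Y\|_F^2-\sum_{a\le L}\|\tilde YP_a\|_F^2\Big)\le n\epsilon/2+o_P(n).
\]
Put $\hat Q_a=G_a\tilde RG_a^T$, so that $G_a^T\hat Q_aG_a=\Pi_a\tilde R\Pi_a$. Let $\hat Q$ be block diagonal with blocks $\hat Q_1,\dots,\hat Q_L$, and let $G$ be the stack of $G_1,\dots,G_L$. Then $\hat Q$ is positive semi-definite, and (\ref{proj}) yields
\begin{equation}\label{nuc}
\|\tilde R-G^T\hat QG\|_*\le\frac{n\epsilon}2+o_P(n),\qquad
\|\hat Q\|=O_P(1),\qquad
\tr\hat Q_a\le K^2nw_a+o_P(n).
\end{equation}

\emph{Step 4: a bound which is uniform in $Q$.}
Let $m=d_1+\dots+d_L$. For a symmetric $mn\times mn$ matrix $Q$ with $n\times n$ blocks $Q^{ii'}$, define
\[
h_Q(\rho)=\sum_{i,i'\le m}\frac{\tr Q^{ii'}}n\,\E f_i(Z)f_{i'}(Z_\rho).
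\]
The rows of $X$ are independent and the $f_i(Z)$ are centered. For non-random $Q$, the expectation of $(p/n)(G^TQG)_{jk}$ is therefore $h_Q(\rho_{jk})$. So
\[
\Xi(Q,B)=\frac1n\tr(B^TG^TQG)-\frac1p\sum_{j,k}B_{jk}h_Q(\rho_{jk})
\]
has mean zero for fixed $Q$ and $B\in\mathcal B$.

Since the $f_i$ are bounded, $\|G\|_F\le C\sqrt n$ for every $X$. Since they are Lipschitz, $\|G(X)-G(X')\|_F\le Cp^{-1/2}\|X-X'\|_F$. Also $\|B\|\le1$. For $\|Q\|\le1$, the variable $\Xi(Q,B)$ is thus a $C(np)^{-1/2}$-Lipschitz function of $X^0$, and (T2) gives
\[
\PR[\,|\Xi(Q,B)|>t\,]\le2\exp(-t^2np/C).
\]
The unit ball of symmetric matrices $Q$ has a $1/2$-net in the spectral norm with at most $5^{m^2n^2}$ points. As $\Xi$ is linear in $Q$, the supremum of $|\Xi|$ over the ball is at most twice its maximum over the net. Moreover, $|\mathcal B|\le(2p+1)^p$. By (II), $n^2+p\log p=o(np)$. The union bound now gives
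\begin{equation}\label{unif}
\sup_{\|Q\|\le1}\ \max_{B\in\mathcal B}|\Xi(Q,B)|=o_P(1).
\end{equation}

\emph{Step 5: conclusion.}
We apply (\ref{unif}) to the data-dependent matrix $\hat Q$, after scaling. Together with (\ref{nuc}) and $|\tr(B^TA)|\le\|A\|_*$, this shows that
\[
\max_{B\in\mathcal B}\frac1p\sum_{j,k}B_{jk}\{\hat R_{jk}-h_{\hat Q}(\rho_{jk})\}\le\epsilon/2+o_P(1).
\]
For $a\le L$, the $d_a\times d_a$ matrix $(n^{-1}\tr\hat Q_a^{ii'})_{i,i'}$ is positive semi-definite, with trace at most $K^2w_a+o_P(1)$. If necessary, scale it down to trace $K^2w_a$. This changes $h_{\hat Q}$ uniformly by $o_P(1)$. Diagonalizing these $L$ matrices writes the resulting function in the form of Definition \ref{def:H}, with $g_{ai}=0$ for $a>L$.
\end{proof}

\section{Proofs for Section \ref{sec:alt}}\label{app:alt}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Take $\Sigma=R$. By (T1) with $d=p=o(n)$, (S1) and (S2), we have $s(Xv)^2=v^TRv\,\{1+o_P(1)\}$ uniformly in $v\ne0$. Since $\|D-I\|=o_P(1)$, it follows that $\max_l|\gamma_l-e_l^TRe_l|=o_P(1)$. Put $R'=\sum_l(e_l^TRe_l)e_le_l^T$. Then $\|\hat R-R'\|_F^2=o_P(p)$.

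Among the matrices which are diagonal in the basis $(e_l)$, the matrix $R'$ is closest to $R$ in Frobenius norm. By Lemma \ref{lem:lin},
\[
\|R'-R\|_F^2\le\|U-R\|_F^2=O_P(p^2/n)=o_P(p).
\]
This proves the first claim. Hence only $o_P(p)$ rows of $\hat R-R$ contain an entry larger than $\epsilon/2$ in absolute value. Let $V$ index the other rows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clip}]
Use (\ref{proj}) for $\lambda_a=\lambda_{\max}$. It gives
\[
p^{-1}\tr U_+=n^{-1}\tr\tilde U_+\ge(\min J_a)\{d_a+o_P(1)\}.
\]
The interval $J_a$ can be chosen arbitrarily short.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gk}]
A linear combination of two columns has at most $2\eta_nn$ corrupted entries. So the contamination increases each $\Delta_{jk}$ by at most $2\eta_n$. By (S2) and (\ref{Uerr}), $|\GK-\Sigma|_{\max}=O_P(r_n)$. All principal submatrices of order at most $q_n+2$ therefore have spectral error $O_P(q_nr_n)=o_P(c_n)$, uniformly. With high probability they are positive definite. Their inverses and partial correlations have errors of the same order.

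At level (\ref{level}), the threshold for $|\operatorname{artanh}\hat\rho_{jk|S}|$ is $\{1+o(1)\}c_n/2$ when $|S|\le q_n$. With high probability all these tests are correct. The PC-algorithm then needs no larger conditioning sets and returns the true equivalence class \cite{KB07}. For any DAG in this class, (\ref{fit}) computed from $\Sigma$ equals $\Sigma^{-1}$. Each entry of (\ref{fit}) has at most $q_n+1$ non-zero terms, each with error $O_P(q_nr_n)$, uniformly. Finally, all $\hat v_k$ are positive and the $\hat a_k$ are linearly independent, so the fit is positive definite.
\end{proof}

\section{Verification of (S1)--(S3)}\label{app:scales}

Let $r^2=n^{-1}\sum_tx_t^2$. More than three quarters of the $x_t$ lie in $[-2r,2r]$. Hence the unnormalized MAD and $Q_n$ are at most $4r$. The $\tau$-scale is at most a constant times the MAD. This proves (S1).

Write $F=F_x$ and $\Delta=\|F-\Phi\|_\infty$, and note that $\Delta\ge1/(2n)$. In the setting of (S3), $\Delta=O_P(n^{-1/2})$ and $\sqrt n(F-\Phi)$ is asymptotically equicontinuous. In particular, the jumps of $F$ are $o_P(n^{-1/2})$.

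\emph{MAD.} Here $s=u/\xi$, where $\xi=\Phi^{-1}(3/4)$, $\mu$ is the median of the $x_t$, and $u$ is the median of the $|x_t-\mu|$. For small $\Delta$ we have $\mu=O(\Delta)$. The distribution function of the $|x_t-\mu|$ is then within $O(\Delta)$ of $2\Phi-1$ on $[0,\infty)$. So $u=\xi+O(\Delta)$, which is (S2). In the setting of (S3),
\[
\tfrac12=F(\mu+u)-F(\mu-u)+o_P(n^{-1/2})=F(\xi)-F(-\xi)+2\varphi(\xi)(u-\xi)+o_P(n^{-1/2}).
\]
This gives (S3) with $\chi_{\mathrm{MAD}}(z)=(\frac12-1_{\{|z|\le\xi\}})/\{\xi\varphi(\xi)\}$.

\emph{$Q_n$.} Let $H_F(u)=\iint1_{\{|x-y|\le u\}}\,dF(x)\,dF(y)$ and $\zeta=H_\Phi^{-1}(1/4)$. Then $\zeta s$ is a quantile of $H_F$ at level $1/4+O(1/n)$. Since $\|H_F-H_\Phi\|_\infty\le4\Delta$ and $H_\Phi'(\zeta)>0$, condition (S2) holds. In the setting of (S3), uniformly in $u\ge0$,
\[
H_F(u)-H_\Phi(u)=2\int\{\Phi(z+u)-\Phi(z-u)\}\,d(F-\Phi)(z)+o_P(n^{-1/2}).
\]
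The term which is quadratic in $F-\Phi$ is negligible by (T3). Indeed, by equicontinuity, $\sqrt n(F-\Phi)$ can be uniformly approximated, to any fixed accuracy and with probability close to one, by a step function with a bounded number of steps. Inverting at $\zeta$ gives (S3) with
\[
\chi(z)=\frac{1-4\{\Phi(z+\zeta)-\Phi(z-\zeta)\}}{\zeta H_\Phi'(\zeta)}.
\]

\emph{$\tau$-scale.} Here $s^2=\kappa_0\int g_{\mu,\sigma}\,dF$, where $g_{\mu,\sigma}(z)=\min\{(z-\mu)^2,c^2\sigma^2\}$, $c>0$ is a tuning constant and $1/\kappa_0=\E g_{0,1}(Z)$. The number $\sigma$ is the normalized MAD, and $\mu$ is a weighted mean with biweight weights centered at the median and scaled by $\sigma$. By (T3) and symmetry, $\mu=O(\Delta)$. Also $\sigma=1+O(\Delta)$, so $g_{\mu,\sigma}-g_{0,1}$ has total variation $O(\Delta)$. The function $\E g_{\mu,\sigma}(Z)$ is smooth in $(\mu,\sigma)$ and even in $\mu$. By (T3) and Taylor expansion,
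\[
s^2=\kappa_0\int g_{0,1}\,dF+\kappa_0c^2\,\PR[|Z|>c]\,(\sigma^2-1)+O(\Delta^2).
\]
This gives (S2), and (S3) with $\chi=\kappa_0g_{0,1}-1+\kappa_0c^2\,\PR[|Z|>c]\,\chi_{\mathrm{MAD}}$.

In all three cases, $\chi$ is even, centered and of bounded variation, and $\chi-\chi(\infty)$ is integrable.

\end{document}
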